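\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\xorig}{x^\star}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{Mirror Queries: A Short Proof of the HopSkipJump Gradient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
HopSkipJumpAttack estimates the normal to a decision boundary from the
labels of random nearby points. Its central guarantee, due to Chen, Jordan
and Wainwright, bounds the angle between the mean of this estimate and the
true gradient. We prove the guarantee in a few lines by pairing each query
with its mirror image. The proof evaluates no integral and estimates no
probability. It also removes the dimension from the bound, leaving an error
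of optimal order. Separately, we show that the convergence rate stated in
the same paper cannot hold at every iteration, and we prove a corrected
version.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier that reveals only its predicted label still reveals the
orientation of its decision boundary. An attacker standing on the boundary
can query random nearby points and average the query directions, with a
sign given by the label. Chen, Jordan and Wainwright~\cite{hsja} built
HopSkipJumpAttack on this estimate, and later attacks have retained
it~\cite{qeba,psba}.

The main theorem behind the method is \cite[Theorem~2]{hsja}. Suppose the
label is the sign of a function $S$ on $\real^d$ with $L$-Lipschitz
gradient. Let $g\neq 0$ be the gradient at a boundary point, and let $m$ be
the mean of the estimate when the queries are made at distance $\delta$.
The theorem states that
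\begin{equation}\label{eq:original}
\cos\angle(m,g)\;\ge\;1-\frac{9L^2\delta^2d^2}{8\|g\|^2},
\end{equation}
so that the angle tends to zero with $\delta$.

The original proof compares $S$ with its linearization. It cuts the sphere
into two caps and an equatorial band, takes conditional expectations on the
three pieces, and bounds the measure of the band through a Beta
distribution. This error is then divided by the mean absolute value of a
coordinate on the sphere. The last two steps produce the factor $d^2$.

We use monotonicity instead. If $v$ is a unit vector with
$\ip{g}{v}>L\delta$, then $S$ increases in the direction $v$ throughout the
query ball. Reflecting the queries across $v^\perp$ shows that
$\ip{m}{v}>0$. Hence the component of $g$ orthogonal to $m$ has length at
most $L\delta$, which is more than \eqref{eq:original} asks for.

This paper makes three contributions.
\begin{itemize}
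\item We give a short proof of \eqref{eq:original} from first principles,
with $9d^2/8$ replaced by $1$.
\item We show that the new bound has the right order in every dimension
$d\ge2$, and that it persists off the boundary.
\item We examine the convergence result \cite[Theorem~1]{hsja}. It is false
as stated. We give a counterexample, and prove that the claimed rate holds
for the best iterate and for a density-one set of iterations.
\end{itemize}

\textbf{Roadmap.} Section~\ref{sec:related} reviews earlier analyses, and
Section~\ref{sec:framework} fixes notation. Section~\ref{sec:gradient}
states the main theorem and derives \eqref{eq:original} from it; its
complete proof is Appendix~\ref{app:main}. Section~\ref{sec:convergence},
which is logically independent of the main theorem, treats convergence.
Section~\ref{sec:discussion} closes with the scope and limits of the
argument.

\section{Related work}\label{sec:related}

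\subsection{Decision-based attacks}

Apart from \cite{hsja}, the closest work is that of Zhang et
al.~\cite{psba}. They extend \eqref{eq:original} to projected queries and
to points near the boundary, and for small $\delta$ they improve the
constant $9/8$ to about $1/2$. Their proof also combines a Taylor expansion
with the Beta distribution, and their bound keeps the order $d^2$. Li et
al.~\cite{qeba} study a different quantity, the expected cosine for a batch
of orthogonal queries, using the density of one coordinate on the sphere.

For the limit $\delta\to0$ alone there is a short argument: almost every
label converges to the label of the linearization, and one passes to the
limit in the expectation. Khine et al.~\cite{khine} argue in this way for
Gaussian queries. That argument gives no bound at a positive radius. We
know of no earlier proof of \eqref{eq:original} that avoids estimating the
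measure of a band, and of no earlier dimension-free version.

\subsection{Zeroth-order optimization}

Flaxman, Kalai and McMahan~\cite{fkm} used Stokes' theorem to identify
$\Exp[f(x+\delta u)u]$ with a multiple of the gradient of a local average
of $f$. Chen, Scheinberg and Xiong~\cite{csx} apply this identity to
comparisons whose response probability is smooth. Applied to smooth
approximations of the sign of $S$, the identity suggests that $m$ is a
positive combination of nearby gradients, and this led us to our bound. Our
proof needs neither the identity nor a limiting argument.

Reflection is a classical device. Saha, Koren and Mansour~\cite{skm} use it
to find the direction of the mean of a sign estimate for a linear function.
Our pairing is the spherical analogue of the one showing that a monotone
Boolean function has nonnegative degree-one Fourier
coefficients~\cite[Chapter~2]{odonnell}. The step that we add is to apply
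it to the nonlinear function itself, in every direction of monotonicity.
The function that we use to show tightness appears in Pan, Xia and
Chan~\cite{pan}, who use it to show that queries on a single sphere cannot
determine the gradient direction.

\section{An optimization framework}\label{sec:framework}

We work in the setting of \cite{hsja}, and all norms are Euclidean. An
input $\xorig\in\real^d$ is given, together with a margin function
$S:\real^d\to\real$ that is positive exactly at the successful adversarial
inputs. The \emph{boundary} is the zero set of $S$. The attacker seeks a
successful input close to $\xorig$, and observes only
\[
\phi(z):=\begin{cases}1&\text{if }S(z)>0,\\-1&\text{otherwise.}\end{cases}
\]
At a point $x$ and radius $\delta>0$, the gradient-direction estimate is
\[
\widetilde{\nabla S}(x,\delta):=\frac1B\sum_{b=1}^B\phi(x+\delta u_b)\,u_b,
\]
where the $u_b$ are independent copies of a uniform random unit vector $u$.
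We write
\[
g:=\nabla S(x),\qquad
m:=\Exp\,\widetilde{\nabla S}(x,\delta)=\Exp[\phi(x+\delta u)u].
\]
The variance-reduced estimate of \cite{hsja} has the same mean, so our
results apply to it as well.

The \emph{query ball} is $\{z:\|z-x\|\le\delta\}$. In \cite{hsja} the
gradient is assumed to be $L$-Lipschitz in a neighborhood of $x$. As in the
proof given there, this neighborhood is understood to contain the query
ball.

\section{A reflection analysis of the gradient estimate}
\label{sec:gradient}

We first bound the bias at a boundary point. We then allow the point to
leave the boundary, and finally show that the bound is tight up to a
constant.

\subsection{At the boundary}

\begin{theorem}\label{thm:main}
Suppose that $S(x)=0$, that $\nabla S$ is $L$-Lipschitz on the query ball,
and that $L\delta<\|g\|$. Then $m\ne0$ and
\begin{equation}\label{eq:main}
\cos\angle(m,g)\;\ge\;\sqrt{1-\frac{L^2\delta^2}{\|g\|^2}}
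\;\ge\;1-\frac{L^2\delta^2}{\|g\|^2}.
\end{equation}
In particular, $\cos\angle(m,g)\to1$ as $\delta\to0$.
\end{theorem}

\noindent The proof compares the labels at the two ends of a chord of the
query ball; see Appendix~\ref{app:main}.

Theorem~\ref{thm:main} contains \cite[Theorem~2]{hsja} in full. If
$L\delta<\|g\|$, then \eqref{eq:main} implies \eqref{eq:original}. If
$L\delta\ge\|g\|$ and $d\ge2$, then the right side of \eqref{eq:original}
is below $-1$ and there is nothing to prove.\footnote{For $d=1$, the right
side of \eqref{eq:original} is below $-1$ unless $L\delta<2|g|$. In that
case $S(x\pm\delta)$ is within $L\delta^2/2<|g|\delta$ of $\pm g\delta$, so
$m=\operatorname{sign}(g)$ and the cosine is $1$.}

\subsection{Deviations from the boundary}

Binary search returns a point that is only close to the boundary. The same
bound holds there, with no additional term.

\begin{corollary}\label{cor:off}
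In Theorem~\ref{thm:main}, drop the hypothesis $S(x)=0$. Then
\eqref{eq:main} still holds whenever $m\neq0$. This is the case if
$|S(x)|\le\delta\|g\|/2$.
\end{corollary}

\noindent See Appendix~\ref{app:off} for the proof.

\subsection{Tightness}

For $d\ge2$ and $x=0$, consider the following function from~\cite{pan}:
\[
S(z)=z_1+\frac{L}{6\delta}\,z_2\|z\|^2 .
\]
The Hessian of $z_2\|z\|^2$ is $2(z_2I+e_2z^T+ze_2^T)$, which has norm at
most $6\delta$ on the query ball. So $\nabla S$ is $L$-Lipschitz there, and
$g=e_1$. On the sphere of radius $\delta$ we have $S(z)=\ip{w}{z}$ with
$w=e_1+(L\delta/6)e_2$. By symmetry $m$ is a positive multiple of $w$, and
therefore
\[
\tan\angle(m,g)=\frac{L\delta}{6\|g\|}.
\]
Thus, for $L\delta<\|g\|$, the worst-case angle has order $L\delta/\|g\|$
in every dimension $d\ge2$.

\section{Convergence with access to the gradient}\label{sec:convergence}

We turn to the idealized algorithm of \cite{hsja}, which uses the exact
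normal $n_t:=\nabla S(x_t)/\|\nabla S(x_t)\|$. From a boundary point $x_1$
it iterates
\begin{equation}\label{eq:update}
x_{t+1}=\alpha_t\xorig+(1-\alpha_t)\bigl(x_t+\eta_t\|x_t-\xorig\|\,n_t\bigr),
\end{equation}
where $\eta_t=t^{-q}$ and $\alpha_t\in[0,1]$ is any value that puts
$x_{t+1}$ on the boundary. Progress is measured by
\[
r_t:=\cos\angle\bigl(x_t-\xorig,\nabla S(x_t)\bigr),
\]
and a boundary point is \emph{stationary} if this cosine equals $1$ there.

Our standing conditions are as follows. We have $S(\xorig)<0$. On a closed
ball $K$ of radius $R$ about $\xorig$, the gradient is $L$-Lipschitz, and
its norm is at least $C>0$ at the boundary points in $K$. Finally, the
iterates exist and stay in $K$. The last condition is implicit in
\cite{hsja}, whose proof applies the Lipschitz bound between consecutive
iterates.

For $q\in(1/2,1)$, \cite[Theorem~1]{hsja} asserts that
$1-r_t\le c\,t^{q-1}$ for all $t$. This fails even if $c$ may depend on
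$S$, $x_1$ and $q$.

\begin{theorem}\label{thm:counter}
There are a $C^\infty$ function $S:\real^2\to[-1,1]$ and points
$\xorig,x_1$ such that, for every $q\in(0,1)$, the standing conditions
hold, each $\alpha_t$ is unique, and
\[
\limsup_{t\to\infty}\;t^{1-q}(1-r_t)=\infty .
\]
\end{theorem}

\noindent The boundary in the example has nearly circular arcs, on which
the iterates linger, separated by steeper arcs; see
Appendix~\ref{app:counter}. The gap in the original proof is its last step,
which infers from the convergence of a series that its terms are $o(1/t)$.
The series does converge, and this gives the following replacement.

\begin{theorem}\label{thm:convergence}
Under the standing conditions, for every $q\in(0,1)$,
\begin{equation}\label{eq:sum}
\sum_{t\ge1}t^{-q}(1-r_t)<\infty .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $r_t\to1$, so every limit point of the iterates is stationary;
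\item[(b)] $\min_{s\le t}(1-r_s)=o(t^{q-1})$;
\item[(c)] for every $c>0$, we have $1-r_t\le c\,t^{q-1}$ for all $t$
outside a set of density zero.
\end{enumerate}
\end{theorem}

\noindent Like the proof in \cite{hsja}, ours applies a Taylor bound to the
ratio of consecutive distances to $\xorig$. It ends with a summability
argument of the kind that is standard for gradient methods~\cite{bt}. The
simplification is the inequality $1-\alpha_t\le1/(1+\eta_t)$, valid for
large $t$. It replaces a quadratic equation and a case analysis, and leaves
no error term of order $\eta_t^2$. As a result the theorem also covers
$q=1/2$, the value that HopSkipJumpAttack actually uses. See
Appendix~\ref{app:convergence}.

\section{Discussion}\label{sec:discussion}

We have bounded the bias of the HopSkipJump estimate using two facts: the
label is monotone along a cone of directions, and the queries are invariant
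under reflections. The resulting bound does not involve the dimension. In
\cite{hsja}, the factor $d^2$ in \eqref{eq:original} motivates a radius
proportional to $1/d$. Theorem~\ref{thm:main} shows that the direction of
the mean does not require so small a radius.

Like \eqref{eq:original}, our bound concerns only the mean. The number of
queries needed to resolve its direction depends on the variance and on
$\|m\|$, which can be very small off the boundary. So
Corollary~\ref{cor:off} does not make binary search unnecessary. We have
not revisited the variance comparison in \cite[Theorem~3]{hsja}, nor tested
whether larger radii help on trained networks.

\appendices

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We claim that, for every unit vector $v$,
\begin{equation}\label{eq:claim}
\ip{g}{v}>L\delta\quad\Longrightarrow\quad\ip{m}{v}>0 .
\end{equation}
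Indeed, $\ip{\nabla S}{v}\ge\ip{g}{v}-L\delta>0$ on the query ball, so $S$
is strictly increasing there in the direction $v$. The mirror image
$u':=u-2\ip{u}{v}v$ is also uniform on the sphere, and
$\ip{u'}{v}=-\ip{u}{v}$. Hence
\begin{equation}\label{eq:pair}
2\ip{m}{v}=\Exp\Bigl[\bigl(\phi(x+\delta u)-\phi(x+\delta u')\bigr)
\ip{u}{v}\Bigr].
\end{equation}
The two query points differ by $2\delta\ip{u}{v}v$, so the integrand is
nonnegative. It is positive for $u$ near $v$, because
$S(x-\delta v)<0<S(x+\delta v)$. This proves \eqref{eq:claim}.

Taking $v=g/\|g\|$ shows that $m\ne0$ and that $\gamma:=\angle(m,g)$ is
less than $\pi/2$. If $\gamma>0$, let $v$ be the unit vector along the
component of $g$ orthogonal to $m$. Then $\ip{m}{v}=0$, so \eqref{eq:claim}
forces
\[
\|g\|\sin\gamma=\ip{g}{v}\le L\delta ,
\]
which gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:off}}\label{app:off}

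The integrand in \eqref{eq:pair} is nonnegative whatever the value of
$S(x)$. So $\ip{m}{\cdot}\ge0$ on the open cone
$\{v:\ip{g}{v}>L\delta\|v\|\}$. A nonzero linear functional that is
nonnegative on an open set is positive on it. Thus $m\ne0$ implies
\eqref{eq:claim}, and \eqref{eq:main} follows as before.

For the last assertion, take $v=g/\|g\|$. Then
\[
\pm\bigl(S(x\pm\delta v)-S(x)\bigr)\ge\delta\|g\|-\tfrac12L\delta^2
>\tfrac12\delta\|g\| .
\]
If $|S(x)|\le\delta\|g\|/2$, it follows that
$S(x-\delta v)<0<S(x+\delta v)$, and \eqref{eq:pair} gives $\ip{m}{v}>0$.
\qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\emph{The boundary.} Put $h(\theta)=0$ for $\theta\le0$, and
\[
h(\theta)=c_0\bigl(e^{-1/\theta}\sin^2(1/\theta)+\exp(-e^{3/\theta})\bigr)
\quad\text{for }\theta>0 .
\]
This function is $C^\infty$. Choose $c_0\in(0,1]$ so that $h$ is
$\frac12$-Lipschitz on $[0,1]$. Then $0<h(\theta)\le\theta/2$ on $(0,1]$.
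Let $f\le-2$ be a $2\pi$-periodic $C^\infty$ function with $f'=h$ on
$[0,1]$. Let $\chi$ be a nondecreasing $C^\infty$ function with $\chi(s)=s$
for $|s|\le\frac12$ and $\chi(s)=\operatorname{sign}(s)$ for $|s|\ge1$. In
polar coordinates $(\rho,\theta)$ about $\xorig=(\frac12,\frac12)$, define
\[
S=\chi\bigl(\log\rho-f(\theta)\bigr),\qquad S(\xorig)=-1 .
\]
This is the margin of the binary classifier with class probabilities
$(1\mp S)/2$. It is constant near $\xorig$ and outside a disc, so it is
$C^\infty$ with globally Lipschitz gradient. Its boundary is the curve
$\rho=e^{f(\theta)}$, which lies in $[0,1]^2$. On this curve
$\nabla S=(e_\rho-f'(\theta)e_\theta)/\rho$, where $e_\rho,e_\theta$ is the
polar frame, so $\|\nabla S\|>1$. Let $x_1$ be the boundary point with
$\theta_1=1$.

\emph{The iterates.} Suppose that $x_t$ is on the boundary with
$\theta_t\in(0,1]$, and write $h_t=h(\theta_t)$. The step along $n_t$
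increases the radius, and moves the angle to
\[
\theta_{t+1}=\theta_t-\arctan\frac{\eta_th_t}{\sqrt{1+h_t^2}+\eta_t}.
\]
Since $\pi s/4\le\arctan s\le s$ on $[0,1]$,
\begin{equation}\label{eq:angle}
\tfrac14\eta_th_t\le\theta_t-\theta_{t+1}\le\eta_th_t .
\end{equation}
Thus $0<\theta_{t+1}<\theta_t$. The new ray meets the boundary exactly
once, at radius $e^{f(\theta_{t+1})}<e^{f(\theta_t)}$. By induction, every
$\alpha_t$ exists and is unique, and the distances to $\xorig$ decrease, so
the standing conditions hold. As $\sum\eta_t=\infty$ and $h>0$ on $(0,1]$,
\eqref{eq:angle} also gives $\theta_t\to0$. Finally,
\begin{equation}\label{eq:resid}
1-r_t=1-(1+h_t^2)^{-1/2}\ge h_t^2/4 .
\end{equation}

\emph{A large residual.} For an integer $k\ge1$, put $\lambda=1/(k\pi)$ and
$\mu=1/(k\pi+\pi/2)$. Let $t$ be the last index with $\theta_t\ge\mu$. By
\eqref{eq:angle} we have $\theta_t-\mu<h_t$, so the Lipschitz bound gives
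$h(\mu)\le\frac32h_t$. Hence
\begin{equation}\label{eq:peak}
h_t\ge\tfrac23\,c_0\,e^{-k\pi-\pi/2}.
\end{equation}

\emph{A late arrival.} Put $w_s=\theta_s-\lambda+2h(\lambda)$, so that
$w_1>\frac12$. As long as $\theta_s\ge\lambda$, the Lipschitz bound gives
$h_s\le w_s/2$, and so
\[
w_{s+1}\ge(1-\eta_s/2)\,w_s\ge e^{-\eta_s}w_s .
\]
Let $\tau$ be the first index with $\theta_\tau<\lambda$. Then
$\tau\le t+1$, and
\[
2\exp(-e^{3k\pi})\ge2h(\lambda)>w_\tau
\ge\tfrac12\exp\Bigl(-\sum_{s\le t}\eta_s\Bigr).
\]
Since $\sum_{s\le t}\eta_s\le t^{1-q}/(1-q)$, we obtain
\[
t^{1-q}\ge(1-q)(e^{3k\pi}-\log4).
\]
Together with \eqref{eq:resid} and \eqref{eq:peak}, this shows that
$t^{1-q}(1-r_t)$ is at least a positive constant times $e^{k\pi}$. Letting
$k\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}

Translate so that $\xorig=0$, and write $x_t=\rho_tp_t$ with
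$\rho_t=\|x_t\|$. Since $S(0)<0$, the boundary stays a positive distance
from $0$. In particular $\alpha_t<1$, and we may write
$1-\alpha_t=1/(1+\beta_t)$ with $\beta_t\ge0$. Dropping the index $t$ on
the right, \eqref{eq:update} reads
\begin{equation}\label{eq:step}
x_{t+1}=\rho\,\frac{p+\eta n}{1+\beta},\qquad
x_{t+1}-x_t=\rho\,\frac{\eta n-\beta p}{1+\beta}.
\end{equation}
As $S$ vanishes at both iterates, Taylor's inequality gives
$\ip{\nabla S(x_t)}{x_{t+1}-x_t}\le\frac L2\|x_{t+1}-x_t\|^2$. With
$\kappa=LR/(2C)$, this implies
\[
(\eta-\beta)+\beta(1-r)\le
\kappa\bigl[(\eta-\beta)^2+2\eta\beta(1-r)\bigr].
\]
If $\beta<\eta$, the left side is positive and the right side is at most
$2\kappa\eta$ times the left side. Therefore $\beta_t\ge\eta_t$ as soon as
$2\kappa\eta_t<1$. We discard the finitely many earlier indices.

Put $a_t=\|n_t-p_t\|$, so that $a_t^2=2(1-r_t)$, and put
$b_t=(\beta_t-\eta_t)/(1+\beta_t)\in[0,1)$. By \eqref{eq:step},
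\[
\frac{\rho_{t+1}^2}{\rho_t^2}
=(1-b_t)^2\Bigl(1-\frac{\eta_ta_t^2}{(1+\eta_t)^2}\Bigr)
\le e^{-2b_t-\eta_ta_t^2/4}.
\]
The radii are bounded away from zero, so
\begin{equation}\label{eq:both}
\sum_t(\eta_ta_t^2+b_t)<\infty .
\end{equation}
This proves \eqref{eq:sum}.

For (a), note that \eqref{eq:step} gives
$\|x_{t+1}-x_t\|\le R(\eta_ta_t+b_t)$. The maps $z\mapsto z/\|z\|$ and
$z\mapsto\nabla S(z)/\|\nabla S(z)\|$ are Lipschitz on the set of boundary
points in $K$, since the denominators are bounded below there. Hence
$|a_{t+1}-a_t|\le M(\eta_ta_t+b_t)$ for some constant $M$. Using $a_t\le2$
and $\eta_t,b_t\le1$, we get
\[
|a_{t+1}^2-a_t^2|\le(4M+2M^2)(\eta_ta_t^2+b_t).
\]
By \eqref{eq:both}, the sequence $a_t^2$ converges. Its limit is $0$
because $\sum\eta_t=\infty$. The statement about limit points follows by
continuity.

For (b) and (c), put $\varepsilon_t=\sum_{t<s\le2t}s^{-q}(1-r_s)$, which
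tends to $0$ by \eqref{eq:sum}. Then
\[
\min_{s\le2t}(1-r_s)\le(2t)^q\varepsilon_t/t ,
\]
and (b) follows because the running minimum is nonincreasing. Each
$s\in(t,2t]$ with $1-r_s>c\,s^{q-1}$ contributes more than $c/(2t)$ to
$\varepsilon_t$. So there are at most $2t\varepsilon_t/c=o(t)$ such
indices, and summing over dyadic blocks gives (c). \qed

\end{document}
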